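\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\AP}{\Lambda_{\mathrm{AP}}}
\newcommand{\rw}{\rightarrow}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Ultimate Periodicity of Lattice Tree Automata Invariants for In-Place Polynomial Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\emph{Lattice Tree Automata} (LTA) represent sets of terms with numerical leaves, and a completion algorithm uses them to compute inductive invariants of programs. The lattice that labels the leaves is a parameter of the method.

When intervals are too weak, one may hope that a richer lattice will succeed. A lower bound that rules this out has to deal with leaves labelled by arbitrary, possibly undecidable, sets of integers.

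In this paper, we prove such a bound for loops of assignments $x_i:=\pm x_i+g$ on unbounded integers, where $g$ is a polynomial in the other registers. Whatever the lattice, every LTA invariant of the loop is ultimately periodic: once all registers are large in absolute value, it depends on each non-idle register only through its sign and its residue modulo a fixed integer. We deduce that intervals with congruences are as strong as any lattice in two settings. The first covers all safety properties of a class of increasing programs. The second covers properties of the values of a reversible linear recurrence, under non-degeneracy assumptions. If such a recurrence adds numbers of opposite signs infinitely often, then some lattice proves that it never vanishes if and only if it never vanishes modulo some integer.
\end{abstract}

\section{Introduction}

A common way to prove an infinite-state system safe is to exhibit a finitely represented set that contains the initial states, is closed under the transitions, and avoids the bad states. In Tree Regular Model Checking (TRMC), states are terms and this set is given by a tree automaton. The choice of representation determines which systems can be proved safe, whichever algorithm searches for the proof.

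The TRMC encoding of Java in~\cite{BGJL07} writes integers in Peano notation. To avoid its cost, Genet, Le Gall, Legay and Murat~\cite{GLLM12} introduced \emph{Lattice Tree Automata} (LTA), whose leaves carry elements of an abstract domain, together with a completion algorithm for rewriting with built-in arithmetic. Their examples use intervals, but their framework accepts any atomic lattice. An automaton on Peano numerals recognizes only ultimately periodic sets, whereas a lattice element may stand for the primes, the Fibonacci numbers, or the exact set of values taken by a variable. We ask how far this freedom can improve the method.

Our first contribution is a structure theorem that holds for all lattices at once (Theorem~\ref{th:main}). It concerns loops of \emph{in-place} assignments $x_i:=\pm x_i+g$, where $g$ is a polynomial in the other registers. Tests such as $x<y$ or $x\neq y$ are allowed, subject to a condition on signs. We show that, where all registers are large, any LTA invariant is a condition on signs and residues. The only exception is for registers that the loop leaves idle, such as its parameters. Nothing is assumed about the lattice, the widening, the equations or the solver: closure under rewriting is enough to force periodicity.

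Our second contribution identifies a best possible lattice for two classes of problems. The lattice of intervals with congruences proves everything that any lattice proves about \emph{increasing} programs started from finitely many positive states (Theorem~\ref{th:inc}). The same holds for properties of the values of a linear recurrence with last coefficient $\pm1$, provided that its order is at least two, its lags are coprime and its absolute value tends to infinity (Theorem~\ref{th:rec}). For instance, no lattice proves that the rule $f(x,y)\rw f(y,3y-x)$, started from $f(1,3)$, never produces $0$. Finally, we show that the restriction to in-place assignments matters. Merging two of them into one rule can make a property provable, and then only over a non-periodic lattice.

\paragraph{\bf Related Work}
LTA extend the word automata of Le Gall and Jeannet~\cite{LJ07}. For ordinary tree automata, Boichut and H\'eam~\cite{BH08} show that some safe systems have no regular invariant proving them safe, and Genet~\cite{Gen18} studies when completion finds the invariants that do exist. Pumping arguments, for instance on two counters that move in step, also give particular programs that defeat every lattice. They do not describe the invariants that remain available.

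For linear loops, the limits of several fixed classes of invariants are understood, notably o-minimal ones~\cite{ACOW18} and semilinear ones~\cite{LOPW21}. These classes can relate variables, but restrict the sets that may be used. We consider the opposite situation. Separation by finite unions of products is studied in~\cite{CKZ24} for ultimately periodic factors and in~\cite{BFM23} for regular factors, without closure under a transition relation. We know of no earlier description of the inductive invariants of such loops when the factors are arbitrary.

The closest mathematical precedent is the work of Klarner and Rado~\cite{KR74} and of Hoffman and Klarner~\cite{HK78} on the periodicity of sets generated by operations such as $(x,y)\mapsto ax+by$. There, any two elements of the set may be combined. Here, the automaton decides which pairs are combined, according to a finite partition that we do not control. Our use of invariant means and of ergodicity is borrowed from ergodic Ramsey theory~\cite{Fur81}.

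\section{Backgrounds}

\paragraph{Rewriting and Lattice Tree Automata.}
We follow~\cite{GLLM12}, with concrete domain $\Z$. Terms are built from passive symbols and integers. Right-hand sides of rules may use $+$, $-$ and $\times$, which are evaluated after each step, and rules may carry conditions. An LTA $\A$ is a finite bottom-up tree automaton with additional transitions $\lambda\rw q$, where $\lambda$ belongs to a lattice and denotes a set of integers. Transitions on interpreted symbols may make further integers recognized in a state. We write $\Lang(\A)$ for the set of evaluated terms accepted by $\A$.

An \emph{invariant} of a rewriting system $\R$ is an LTA whose language contains the initial terms and is closed under $\R$. Closure is the property of the completion fixpoint on which the correctness proof of~\cite{GLLM12} rests. An invariant \emph{proves} a safety property if it accepts no bad term.

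\paragraph{The lattice of progressions.}
We write $\AP$ for the lattice of the sets $[a,b]\cap(\rho+m\Z)$, where $m\geq1$ and the bounds may be infinite. It is closed under intersection, and its atoms are the singletons. Finite unions of its elements are the ultimately periodic subsets of $\Z$, that is, the sets that are regular in Peano notation.

\paragraph{Means and polynomials.}
Let $\N=\{0,1,\dots\}$. A \emph{mean} is a finitely additive probability measure $\mu$, defined on all subsets of $\Z$, such that $\mu(\N)=1$ and $\mu(X+1)=\mu(X)$ for all $X$. Finite sets have measure $0$. We write $X\approx Y$ if the symmetric difference of $X$ and $Y$ has measure $0$, and $X\subseteq^*Y$ if $X\setminus Y$ is finite. The next two facts are standard.

\begin{lemma}\label{lem:mean}
There is a mean such that, for all $m\geq1$ and $X\subseteq\Z$, if $X\approx X+m$ then $X\approx Y$ for some union $Y$ of residue classes modulo $m$.
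\end{lemma}

\begin{proof}
The means form a convex set that is compact for pointwise convergence. It is not empty, since it contains the ultralimits of the uniform measures on $[0,k]$. By the Krein--Milman theorem it has an extreme point $\mu$. If $Z\approx Z+1$, then $\mu(Z)\in\{0,1\}$. Otherwise, conditioning on $Z$ and on its complement would write $\mu$ as a proper convex combination of two distinct means.

Now let $X\approx X+m$ and $X_\rho=X\cap(\rho+m\Z)$. The disjoint union $Z=\bigcup_{0\leq j<m}(X_\rho+j)$ satisfies $Z\approx Z+1$. Hence $\mu(X_\rho)$ is either $0$ or $1/m=\mu(\rho+m\Z)$.\qed
\end{proof}

We fix such a mean $\mu$ for the rest of the paper.

\begin{lemma}\label{lem:poly}
For every non-constant integer polynomial $g$, there is a sign $\tau\in\{-1,1\}$ such that $\tau g$ is unbounded above on every product of infinite subsets of $\N$.
\end{lemma}

\begin{proof}
We use induction on the number of variables. Choose a variable $z$ that occurs in $g$, and let $q$ be the leading coefficient of $g$ as a polynomial in $z$. Let $\tau$ be the sign of $q$ if $q$ is constant, and the sign given by induction otherwise. In any product, we can fix the other variables so that $\tau q>0$, and then let $z$ grow.\qed
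\end{proof}

\section{Invariants over Arbitrary Lattices}

In this section, we isolate the one property of LTA that does not depend on the lattice, and we define the loops that we study.

\subsection{Discussion}

The most expressive lattice is $2^\Z$. Over it, a program with a single register has an exact invariant, since one transition can carry all the reachable values. A limit common to all lattices can therefore only come from the interaction between leaves. Each leaf passes a bounded amount of information to the rest of the automaton, namely the set of states in which it is recognized.

\begin{definition}[Cartesian set]
Let $\Pi$ be a finite partition of $\Z$ or of $\N$. A \emph{block} is a product of classes of $\Pi$. A set of tuples is \emph{saturated} by $\Pi$ if it is a union of blocks, and \emph{Cartesian} if some finite partition saturates it.
\end{definition}

\subsection{In-Place Loops}

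\begin{definition}[Loop]
A \emph{loop} on registers $x_1,\dots,x_n$ is a cyclic sequence of $p$ instructions. Each one is either
\begin{itemize}
\item an \emph{assignment} $x_i:=\varepsilon x_i+g$, where $\varepsilon\in\{-1,1\}$ and $g$ is an integer polynomial in the registers other than $x_i$; or
\item a \emph{test}, which leaves the registers unchanged and can be executed only if they satisfy a given predicate.
\end{itemize}
Sets $I_0,\dots,I_p\subseteq\Z^n$ with $I_p=I_0$ are \emph{inductive} if, for each $k$, executing instruction $k$ from a point of $I_{k-1}$ gives a point of $I_k$.
\end{definition}

A register is \emph{active} if some assignment to it has a non-constant $g$, and \emph{plain} otherwise. Two turns of the loop add a constant to each plain register. The register is \emph{idle} if this constant is $0$.

\begin{definition}[Admissible signs]
Propagate a vector $\sigma\in\{-1,1\}^n$ through two turns of the loop, multiplying $\sigma_i$ by $\varepsilon$ at each assignment to $x_i$. We call $\sigma$ \emph{admissible} if each test met on the way holds at some point of every product of $n$ infinite sets that lies in the current orthant.
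\end{definition}

This propagation is only bookkeeping, and executions need not follow it. In a loop without tests, every $\sigma$ is admissible.

\begin{example}
In the loop $(i<N)$; $s:=s+i^2$; $i:=i+1$, the register $s$ is active, $i$ is plain but not idle, and $N$ is idle. The positive orthant is admissible, since any two infinite sets of positive integers contain values $i$ and $N$, respectively, with $i<N$.
\end{example}

A system $\R$ \emph{contains} a loop if there are linear terms $t_0,\dots,t_p=t_0$ over passive symbols, each containing $x_1,\dots,x_n$ and possibly other variables, with the following property. Whenever instruction $k$ leads from $v$ to $v'$, each ground instance of $t_{k-1}$ with register values $v$ rewrites, in any number of steps, to a term that has as a subterm an instance of $t_k$ with register values $v'$. The system may have any other rules.

\begin{proposition}\label{prop:cart}
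Suppose that $\R$ contains a loop, and let $\A$ be an invariant over any lattice. Let $I_k$ be the set of register values of the instances of $t_k$ that occur as subterms in $\Lang(\A)$. Then the sets $I_k$ are Cartesian and inductive.
\end{proposition}

\begin{proof}
Put two integers in the same class if $\A$ recognizes them in the same states. Replacing a leaf by an integer of its class preserves acceptance. Since $t_k$ is linear, this partition saturates $I_k$. The sets are inductive because $\Lang(\A)$ is closed under $\R$.\qed
\end{proof}

\begin{example}
The rule $f(x,y)\rw cons(x,f(y,x+y))$ contains the loop $x_1:=x_1+x_2$; $x_2:=x_2+x_1$, with $t_0=f(x_1,x_2)$ and $t_1=f(x_2,x_1)$.
\end{example}

\section{A Periodicity Theorem for LTA}

We first treat a normal form in which all values are non-negative and all registers are active. There, we show that an invariant is periodic on classes of positive measure. We then show that every large point of the invariant leads to such classes. Since the instructions can be reversed, the same holds for its complement, and this excludes exceptional points.

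\subsection{Cycles of Translations}

\begin{definition}[Cycle of translations]
A \emph{cycle of translations} consists of Cartesian sets $I_0,\dots,I_p\subseteq\N^n$ with $I_p=I_0$ and, for each step $k\in[1,p]$, of a \emph{target} $i_k\in[1,n]$, a product $W_k$ of zero or more infinite subsets of $\N$, and an integer polynomial $g_k$, such that
\begin{equation}\label{eq:step}
I_{k-1}[y]+g_k(y,w)\ \subseteq^*\ I_k[y]\qquad\text{for all } y\in\N^{n-1},\ w\in W_k .
\end{equation}
Here the \emph{fibre} $I[y]$ is the set of $i_k$-th coordinates of the points of $I$ whose other coordinates are $y$. We also require each coordinate to be the target of some step whose polynomial is non-constant.
\end{definition}

The parameters $w$ will stand for the plain registers. Fix a cycle of translations and a partition $\Pi$ of $\N$ that saturates all its sets. For a product $D$ of classes, let $\mu(D)$ be the product of their measures. If $D$ has $n-1$ factors, a fibre $I[y]$ is the same for all $y\in D$, and we denote it by $I[D]$.

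\begin{lemma}\label{lem:cons}
Let $k$ be a step and $D$ a product of $n-1$ classes with $\mu(D)>0$. Then $I_k[D]\approx I_{k-1}[D]+g_k(y,w)$ for all $y\in D$ and $w\in W_k$.
\end{lemma}

\begin{proof}
Let $M_k$ be the sum of the measures of the blocks contained in $I_k$. Grouping the blocks along the target of step $k$ gives
\[
M_k-M_{k-1}=\sum_D\mu(D)\,\bigl(\mu(I_k[D])-\mu(I_{k-1}[D])\bigr).
\]
Every summand is non-negative, by~(\ref{eq:step}) and translation invariance. As $M_p=M_0$, every summand is zero. So when $\mu(D)>0$, the two sides of~(\ref{eq:step}) have the same measure.\qed
\end{proof}

Suppose that $g_k$ is non-constant and $\mu(D)>0$. The factors of $D$ are infinite, so $g_k$ takes two different values on $D\times W_k$ by Lemma~\ref{lem:poly}. By Lemma~\ref{lem:cons}, their difference is a period of both fibres, up to $\approx$. Let $m\geq1$ be a common multiple of these differences, one for each such pair $(k,D)$. Then
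\begin{equation}\label{eq:per}
I_{k-1}[D]\approx I_{k-1}[D]+m\quad\text{and}\quad I_k[D]\approx I_k[D]+m
\end{equation}
whenever $g_k$ is non-constant and $\mu(D)>0$.

\subsection{Heavy Points}

Let $\Pi'$ be the refinement of $\Pi$ by residues modulo $m$. An integer is \emph{remote} if its class in $\Pi'$ is infinite, and \emph{heavy} if this class has positive measure. A tuple is remote, or heavy, if all its coordinates are. All but finitely many elements of $\N$ are remote, heavy integers are remote, and the integers that are not heavy form a set of measure $0$. Two unions of classes of $\Pi'$ are related by $\approx$ if and only if they contain the same heavy integers.

\begin{lemma}\label{lem:heavy}
If two heavy points are congruent modulo $m$, then both or neither belong to $I_0$.
\end{lemma}

\begin{proof}
Say that $I_k$ is \emph{$j$-flat} if it does not separate two congruent heavy points that differ only in coordinate $j$. By Lemma~\ref{lem:mean}, this means that each fibre $X$ of $I_k$ along coordinate $j$ over a heavy tuple satisfies $X\approx X+m$. So by~(\ref{eq:per}), $I_k$ is $j$-flat if $i_k=j$ and $g_k$ is non-constant.

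We show that if $I_{k-1}$ is $j$-flat, then so is $I_k$. If $i_k=j$, this follows from Lemma~\ref{lem:cons}. Otherwise, fix $w\in W_k$, and let $y,y'$ be congruent heavy values of the non-target coordinates that differ only in coordinate $j$. By flatness, $I_{k-1}[y]\approx I_{k-1}[y']$. If $g_k$ is constant, then $g_k(y,w)=g_k(y',w)$. If it is not, these two values are congruent modulo $m$, and~(\ref{eq:per}) applies. In both cases Lemma~\ref{lem:cons} gives $I_k[y]\approx I_k[y']$, so that $I_k$ is $j$-flat.

Hence $I_0=I_p$ is $j$-flat for every $j$. We conclude by changing one coordinate at a time.\qed
\end{proof}

\subsection{From Remote Points to Heavy Points}

Lemma~\ref{lem:heavy} says nothing about sparse classes, such as the set of Fibonacci numbers. We handle them by moving one coordinate in small steps, while the others are repeatedly replaced by fixed representatives of their classes. The proof uses~(\ref{eq:step}) but not~(\ref{eq:per}), so it is valid for any modulus.

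\begin{lemma}\label{lem:walk}
Every remote point $v\in I_0$ is congruent modulo $m$ to a heavy point of $I_0$.
\end{lemma}

\begin{proof}
Shrink each factor of each $W_k$ to an infinite subset of one residue class modulo $m$. Adding $g_k(y,w)$ to coordinate $i_k$ then induces a permutation of $(\Z/m\Z)^n$. By repeating the cycle, we may assume that the composition of these permutations is the identity.

We prove by induction on $h$ that $I_0$ contains a remote point congruent to $v$ whose first $h$ coordinates are heavy. For $h=0$, take $v$. Let $h\geq1$. Call a point \emph{good} if its coordinates before the $h$-th are heavy and those after the $h$-th are remote. Let $S$ be the set of $h$-th coordinates of the good points of $I_0$ that are congruent to $v$. By the induction hypothesis and saturation, $S$ is infinite. It suffices to show that $\mu(S)>0$, since $S$ then contains a heavy integer.

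\smallskip\noindent\emph{Representatives.}
For each step $k$ with target $h$ and each product $D$ of $n-1$ infinite classes of $\Pi'$, we choose a point $(y_{k,D},w_{k,D})\in D\times W_k$, and let $e_{k,D}$ be the value of $g_k$ there. Single out one such step $k^*$ with non-constant polynomial, and let $\tau$ be its sign from Lemma~\ref{lem:poly}. Choose arbitrarily for the other steps. Then choose for $k^*$ so that, for every $D$,
\[
\tau\,e_{k^*,D}>\sum_{k\neq k^*,\ i_k=h}\ \max_{D'}|e_{k,D'}| .
\]
Let $B=\sum_{k:\,i_k=h}\max_D|e_{k,D}|$. There are finitely many pairs $(k,D)$. So by~(\ref{eq:step}) there is $T_1$ such that $x\in I_{k-1}[y_{k,D}]$ and $x\geq T_1$ imply $x+e_{k,D}\in I_k[y_{k,D}]$.

\smallskip\noindent\emph{One step.}
From a good point of $I_{k-1}$ with $h$-th coordinate $x\geq T_1$, we obtain a good point of $I_k$ as follows.
\begin{itemize}
\item If $i_k=h$, let $D$ be the product of the classes of the other coordinates. Replace these coordinates by $y_{k,D}$, and replace $x$ by $x+e_{k,D}$.
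\item If $i_k\neq h$, let $C$ be the class of the target coordinate in $\Pi'$, let $y$ be the other coordinates, and pick $w\in W_k$. Then $C+g_k(y,w)\subseteq^*I_k[y]$. The set on the left is infinite, and has positive measure if $C$ does. So it has a remote element in $I_k[y]$, which can be taken heavy if $\mu(C)>0$. Put this element in the target coordinate, and leave $y$ unchanged.
\end{itemize}
In both cases, the move acts modulo $m$ as the permutation of step $k$.

\smallskip\noindent\emph{One turn.}
Starting from $x\in S$ with $x\geq T_1+B$, we can make all $p$ moves. They yield $x'\in S$ with $1\leq\tau(x'-x)\leq B$. It follows that $S$ meets $[z,z+B)$ for every large $z$. If $\tau=1$, we iterate upwards from one fixed element of $S$. If $\tau=-1$, we iterate downwards from an element of $S$ above $z+B$. Therefore $\mu(S)\geq1/B$.\qed
\end{proof}

\begin{proposition}\label{prop:core}
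In a cycle of translations, there are $m\geq1$ and $T$ such that membership of a point of $[T,\infty)^n$ in $I_0$ depends only on its residue modulo $m$.
\end{proposition}

\begin{proof}
Let $J_k=\N^n\setminus I_k$. From~(\ref{eq:step}) we get $J_k[y]-g_k(y,w)\subseteq^*J_{k-1}[y]$. So $J_p,\dots,J_0$ form a cycle of translations, saturated by $\Pi$. Lemma~\ref{lem:walk} applies to it with the same $m$ and the same heavy points.

Take $T$ such that all integers from $T$ on are remote. If $v\in I_0$ and $v'\in J_0$ were congruent points of $[T,\infty)^n$, we would obtain congruent heavy points in $I_0$ and in $J_0$. This contradicts Lemma~\ref{lem:heavy}.\qed
\end{proof}

\subsection{The General Case}

\begin{theorem}[Periodicity]\label{th:main}
Let $I_0,\dots,I_p=I_0$ be Cartesian inductive sets for a loop, for instance those given by an invariant over an arbitrary lattice. There are $m,T\geq1$ with the following property. Suppose that $v,v'\in\Z^n$
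\begin{enumerate}
\item have all their coordinates at least $T$ in absolute value,
\item have the same sign vector, which is admissible,
\item are congruent modulo $m$, and are equal on the idle registers.
\end{enumerate}
Then $v\in I_0$ if and only if $v'\in I_0$.
\end{theorem}

\begin{proof}
There are finitely many sign vectors, so we may fix an admissible $\sigma$.

\smallskip\noindent\emph{Normalization.}
Unroll the loop twice, and at each position multiply every register by its propagated sign. The signs return to $\sigma$, so we again have a loop with Cartesian inductive sets. All its assignments have $\varepsilon=1$, and the same registers are active. One turn of the new loop adds a constant $\delta_j$ to each plain register $x_j$, and $x_j$ is idle exactly when $\delta_j=0$.

Take a partition that saturates all the sets, and $T_0\geq1$ such that every class meeting $[T_0,\infty)$ is unbounded above. Restrict all values to $[T_0,\infty)$, and identify this half-line with $\N$ by translation. All classes are now infinite. By admissibility, every block contains a point that passes any given test. So a test at position $k$ gives $I_{k-1}\subseteq I_k$, and we treat it as the identity from now on. An assignment maps each point of $I_{k-1}$ into $I_k$, provided that the image stays in $\N^n$.

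\smallskip\noindent\emph{Schedules.}
Let $x_j$ be plain and let $C$ be a class. There is an execution of this register alone, over a positive number of turns, that stays in $\N$ and starts and ends in $C$. If $\delta_j=0$, take one turn from a large element of $C$. Otherwise, take two distinct large elements of $C$ that are congruent modulo $\delta_j$, and run from the appropriate one to the other. Record the classes visited.

Doing this for several plain registers, and repeating the sequences of classes to a common length $P$, gives a \emph{schedule}. This is a sequence of blocks $W_0,\dots,W_P=W_0$ for these registers, starting from any prescribed $W_0$, such that the $k$-th instruction executed maps some point of $W_{k-1}$ into $W_k$.

\smallskip\noindent\emph{Active registers.}
Suppose that there are some. Take a schedule for all the plain registers. Let $I'_k$ be the set of values of the active registers that, together with values in $W_k$, give a point of $I_k$, where the index of $I_k$ is read cyclically. An assignment to an active register satisfies~(\ref{eq:step}) for these sets, with parameters in $W_k=W_{k-1}$. Any other instruction gives $I'_{k-1}\subseteq I'_k$, which is~(\ref{eq:step}) with $g_k=0$ and any target. So Proposition~\ref{prop:core} applies.

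We apply it for each of the finitely many blocks $W_0$ and from each position of the loop, and take a common modulus $m$. Refine the partition by residues modulo $m$ and increase $T_0$. We may then assume that all classes are again infinite, and that each $I_k$ depends on the active registers only through their residues.

\smallskip\noindent\emph{Plain registers that are not idle.}
Let $\delta_j\neq0$. Fix values $y$ for all other registers, and let $X$ be the fibre of $I_0$ along $x_j$ over $y$. Take a schedule for the other plain registers, starting from their classes in $y$. Repeat it until its instructions act as the identity modulo $m$.

Start from a large $x\in X$ and follow these instructions. Before assigning to another plain register, move it within its class as the schedule requires. Before assigning to an active register, replace it by a congruent value large enough for the result to be in $\N$. All these moves stay in the sets $I_k$. At the end, the other plain registers are back in their classes, the active registers have their initial residues, and $x_j=x+\Delta$ for a fixed $\Delta\neq0$. Hence $X+\Delta\subseteq^*X$. On each residue class modulo $\Delta$, the indicator function of $X$ is thus eventually monotone, and so eventually constant.

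There are finitely many such fibres $X$. We enlarge $m$ and $T$ to suit all of them, and pass from $v$ to $v'$ one register at a time.\qed
\end{proof}

\subsection{Completeness of the Lattice of Progressions}

Theorem~\ref{th:main} describes the part of an invariant where all registers are large. We now give two settings in which this determines what can be proved.

\begin{definition}[Increasing program]
An \emph{increasing program} is a finite directed graph whose edges carry assignments $x_i:=x_i+g$, where $g$ is a polynomial in the other registers with coefficients in $\N$. Every vertex must lie on a cycle, and every register must be active on every cycle. It is encoded with one $n$-ary symbol per vertex and one rule per edge.
\end{definition}

\begin{theorem}\label{th:inc}
Consider an increasing program with finitely many initial states, all with positive values. The language of every invariant, over any lattice, contains the language of an invariant over $\AP$. Hence $\AP$ proves every safety property that some lattice proves.
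\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} to one cycle through each vertex, and take common values of $m$ and $T$. Along an execution no register decreases, and each cycle increases all of them. So the set $E$ of reachable states with a register below $T$ is finite. Let $H$ be the set of accepted states with all registers at least $T$. At each vertex, $H$ is a finite union of products of progressions. The set $E\cup H$ contains the initial states, is closed under the rules, and is contained in the given language.\qed
\end{proof}

We turn to integer sequences $(u_t)_{t\geq0}$ with a recurrence $u_t=c_1u_{t-1}+\dots+c_nu_{t-n}$ over $\Z$. Such a sequence is computed from $f(u_0,\dots,u_{n-1})$ by the rule
\[
f(x_1,\dots,x_n)\rw f(x_2,\dots,x_n,\ c_nx_1+\dots+c_1x_n).
\]
The \emph{lags} are the indices $l$ with $c_l\neq0$. The sequence \emph{cancels} at $t$ if two of the summands $c_lu_{t-l}$ have opposite signs. We assume that
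\begin{equation}\label{eq:hyp}
n\geq2,\qquad c_n=\pm1,\qquad\text{the lags have gcd } 1,\qquad |u_t|\to\infty .
\end{equation}
By the Skolem--Mahler--Lech theorem~\cite{EPSW03}, the last condition holds for every non-zero solution when no characteristic root, and no quotient of two distinct roots, is a root of unity. Since $c_n=\pm1$, the sequence extends to negative indices over $\Z$, and it is purely periodic modulo every integer.

\begin{theorem}\label{th:rec}
Assume~(\ref{eq:hyp}), and let $\A$ be an invariant over any lattice.
\begin{enumerate}
\item If $u$ cancels finitely often, then $\Lang(\A)$ contains the language of an invariant over $\AP$.
\item If $u$ cancels infinitely often, then there is $m\geq1$ such that every integer congruent modulo $m$ to some $u_t$ is an argument of a term $f(v)\in\Lang(\A)$.
\end{enumerate}
Hence, for every $B\subseteq\Z$, if some lattice proves that the arguments of $f$ avoid $B$, then so does $\AP$.
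\end{theorem}

\begin{proof}
Let $I=\{v\mid f(v)\in\Lang(\A)\}$. Reading the arguments cyclically, $n$ applications of the rule form a loop that assigns each register once, and the rotations of $I$ are Cartesian inductive sets for it. By~(\ref{eq:hyp}) some lag is smaller than $n$, so every register is active. Let $m,T$ be given by Theorem~\ref{th:main}. A \emph{cell} is the set of points with prescribed signs and residues modulo $m$ whose coordinates are all at least $T$ in absolute value. Every cell that meets $I$ is contained in $I$. Let $v_t=(u_t,\dots,u_{t+n-1})$.

(1) Choose $t_0$ such that, from index $t_0$ on, $|u_t|\geq T$ and $u$ does not cancel. For $t\geq t_0$, all summands have the same sign on the cell of $v_t$, so the rule maps this cell into the cell of $v_{t+1}$. These finitely many cells, together with $v_0,\dots,v_{t_0-1}$, form the required invariant.

(2) Say that signs $(s_{t-n},\dots,s_{t-1})$ are \emph{present at $t$} if $I$ contains the cell with these signs and with the residues of $v_{t-n}$. In that case, each lag $l$ \emph{offers} the sign $\sgn(c_l)s_{t-l}$. If $s_t$ is offered by some lag, then $(s_{t-n+1},\dots,s_t)$ is present at $t+1$. To see this, apply the rule to a point of the cell where the summand of that lag dominates. Call $t$ \emph{mixed} if, for some signs present at $t$, both $1$ and $-1$ are offered. Every large index at which $u$ cancels is mixed.

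We claim that if $t$ is mixed and $l$ is a lag, then $t+l$ is mixed. Choose $s_t$ freely, and for $t<t'<t+l$ take the sign $s_{t'}=c_ns_{t'-n}$ offered by lag $n$. These later signs do not depend on $s_t$, because $t'-n<t$. At time $t+l$, lag $l$ offers $\sgn(c_l)s_t$, while any other lag offers a sign independent of $s_t$. One choice of $s_t$ makes the two differ, which proves the claim. As the lags have gcd $1$, all large $t$ are mixed.

Let $t$ be mixed and $z\equiv u_t\pmod m$. In the corresponding cell, some lag $l<n$ offers the sign opposite to that of lag $n$. Choose $x_2,\dots,x_n$ as the cell prescribes, with the coordinate of lag $l$ very large in absolute value, and put
\[
x_1=c_n\,(z-c_{n-1}x_2-\dots-c_1x_n).
\]
Then $x_1$ has the prescribed residue and sign, and $|x_1|\geq T$. So $(x_1,\dots,x_n)\in I$, and its successor has last argument $z$. Since $u$ is purely periodic modulo $m$, the large indices $t$ give all its residues.

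The last assertion is immediate in case (1). In case (2), use the invariant $\bigcup_t(v_t+m\Z^n)$.\qed
\end{proof}

\begin{corollary}\label{cor:zero}
Assume~(\ref{eq:hyp}). Some lattice proves that $0$ is never an argument of $f$ if and only if
\begin{enumerate}
\item some integer $m\geq2$ divides no $u_t$, or
\item $u$ has no zero and cancels finitely often.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th:rec}(2). For sufficiency, use $\bigcup_t(v_t+m\Z^n)$ in the first case. In the second, use the construction of Theorem~\ref{th:rec}(1) with $m=T=1$.\qed
\end{proof}

\begin{remark}
Suppose that the characteristic roots are simple and $c_n=\pm1$. Skolem's conjecture, as stated in~\cite{BLNOPW22}, predicts that a sequence with no zero at any index $t\in\Z$ has no zero modulo some integer. Consider such sequences that satisfy~(\ref{eq:hyp}) and cancel infinitely often. By Corollary~\ref{cor:zero}, they all have LTA proofs of non-vanishing if and only if the conjecture holds for them.
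\end{remark}

\section{A running example}

Let $\R=\{f(x,y)\rw f(y,3y-x)\}$, with initial term $f(1,3)$. The values $1,3,8,21,55,\dots$ increase, so $0$ never appears. The interval LTA that accepts $f(x,y)$ for $x,y\geq1$ even separates the reachable terms from the bad ones. However, the sequence cancels at every step, and $u_{-1}=0$, so every integer $m\geq2$ divides some $u_t$. By Corollary~\ref{cor:zero}, \emph{every invariant, over every lattice, accepts a term containing $0$}. No choice of equations, widening or partition makes completion succeed.

A zero at a negative index is not needed. The sequence $u_t=(2t+1)(3t+1)$ satisfies $u_t=3u_{t-1}-3u_{t-2}+u_{t-3}$ and has no zero in $\Z$. By the Chinese remainder theorem it has a zero modulo every integer, so again no lattice proves that it avoids $0$.

Two variations show that Theorem~\ref{th:main} needs its hypotheses on the size of the registers and on $\varepsilon$. For $f(x,y)\rw f(y,x+y)$, the set $[1,\infty)^2\cup(\{0\}\times P)$ is inductive for every set $P$ of positive integers. For $f(x,y)\rw f(y,2x+y)$, every Cartesian set that contains all pairs of equal parity is inductive.

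\section{On the Limits of Verifying Java Programs by TRMC}

The encoding proposed in~\cite{GLLM12} stores each local variable in its own leaf, treats integers as unbounded, and executes one bytecode at a time. Take for the terms $t_k$ the frames at statement boundaries. Then any cycle of the control flow made of tests and of statements \texttt{x += e} or \texttt{x -= e}, with \texttt{e} a polynomial in the other local variables, is a loop in our sense.

Consider for instance Euclid's algorithm by subtraction. The cycle that takes each branch once is
\[
(x\neq y);\ (x>y);\ x:=x-y;\ (x\neq y);\ (x\leq y);\ y:=y-x ,
\]
and the positive orthant is admissible. Let the inputs be any power of $2$ and any power of $3$, a set that an LTA over $2^\Z$ represents exactly. The result is always $1$. By Theorem~\ref{th:main}, every invariant contains all large pairs in some residue class modulo some $m$. Some of these pairs share a prime factor that does not divide $m$. So no lattice proves that the result is $1$.

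The size of the rewriting steps can matter more than the lattice, as the next example shows.

\begin{proposition}\label{prop:merge}
Consider the loop $x:=x+y$; $y:=y+x$, started from $(5,9)$, and the property that $y\neq4x$ at the start of each turn.
\begin{enumerate}
\item With one rule per assignment, no lattice proves the property.
\item With the single rule $f(x,y)\rw f(x+y,x+2y)$, the lattice $2^\Z$ proves it, but $\AP$ does not.
\end{enumerate}
\end{proposition}

\begin{proof}
One turn maps $(1,4)$ to $(5,9)$ and is a permutation modul
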